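# Flattening Can Make a Diffusion Model Singular: A Sharp Condensation Threshold for Temporal Score Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when temporal score rescaling (TSR) destroys the density of a diffusion or flow sampler. TSR multiplies the score by a factor that tends to $k$ at low noise, and $k<1$ is meant to flatten the distribution. Let the sampler's stochasticity $\lambda$ range from $0$ (the ODE) to $1$ (DDPM), and let $k_c=1/(1+\lambda)$. For $k\ge k_c$, every bounded, compactly supported data density gives an output with a density. For $k<k_c$, under a mild lower bound on the mass of small balls, a positive fraction of the samples condenses on a part of the boundary that has zero volume. The threshold does not depend on the dimension or the shape of the support. On regular fractals the condensation is total: flattening the Cantor distribution with the ODE, by any amount, gives a purely atomic law. For uniform data on cubes we find the critical exponents of the transition. All results concern exact scores in continuous time.

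## 1 Introduction

Temporal score rescaling (Xu et al., 2025) gives a pretrained diffusion or flow model a temperature parameter at no extra cost. On isotropic Gaussian data it divides the variance by exactly $k$. Its authors also apply it to data with sharp edges, such as a checkerboard. For images they recommend a slight flattening, $k=0.93$, with a deterministic sampler.

A Gaussian becomes flatter by spreading outward. A uniform distribution is already flat, and outside its support the score points back in. We therefore ask: *when TSR flattens a distribution that has an edge, where does the displaced mass go?*

We show that it can land exactly on the edge. Whether it does is decided by the single number $k(1+\lambda)$. If this number is at least one, the output has a density, however rough the bounded data density is. If it is below one, the output acquires a singular part. Each vertex of a polytope then becomes an atom, so independent seeds return identical samples with positive probability. On fractal data, which have edges at every scale, this singular part is the whole output.

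In particular, the deterministic sampler at $k=1$ sits exactly at a phase transition. A small, explicit amount of sampling noise moves it into the phase where the output has a density.

## 2 Prior Art

**Temperature via Score Scaling.** Let $\mu$ be the data law and $p_\tau=\mu*\mathcal N(0,\tau I)$. Divide the noisy sample by its signal coefficient, so that $\tau$ is the inverse signal-to-noise ratio, and use the clock $\tau=e^{-u}$. TSR is then

$$dX_u=\frac{1+\lambda}{2}\,r(\tau)\,\tau\nabla\log p_\tau(X_u)\,du+\sqrt{\lambda\tau}\,dB_u,\qquad r(\tau)=\frac{\tau+\sigma^2}{\tau+\sigma^2/k}. \tag{1}$$

Here $\lambda=0$ gives DDIM and flow matching, and $\lambda=1$ gives DDPM. Constant score scaling, $r\equiv k$, appears in Dhariwal and Nichol (2021).

Xu et al. bound the score error of TSR for separated Gaussian mixtures. Skreta et al. (2025) derive the Feynman–Kac weights that correct a scaled score to a power of $p_\tau$, and we use a version of their computation in Theorem 2(b). Li et al. (2026) correct the variance by a time shift. Goyal and Yadav (2026) expand the score of the tempered law for smooth positive densities. Our subject is the terminal law of the uncorrected sampler on data with edges.

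**Support Recovery.** Wan et al. (2024) and Liu and Zuazua (2025) prove convergence to the data support for exact scores. Chandramoorthy and de Clercq (2025) study its robustness. Alieva et al. (2026) prove recovery of a data manifold when the relative score error is below an explicit constant. These results locate the output but do not decide whether it has a density. In our setting the output lies in the support on both sides of the transition.

Closest to Theorem 1(a) is Pidstrigach (2022), who proves equivalence of the output and data laws under an integrability assumption on the Girsanov weight of the score error. We also use Girsanov's theorem. Our contribution is to find exactly when that conclusion holds for a rescaled score, and to describe the output when it fails. We also treat the ODE, where Girsanov's theorem is unavailable.

**Edges and Bridges.** Chidambaram et al. (2024) show that guidance pushes samples toward the boundary as its strength grows. The effect found here is exact and occurs arbitrarily close to $k=1$. For a single data point, $\lambda=1$ and constant $r$, equation (1) is the $\alpha$-Wiener bridge, whose behavior is known to change at $\alpha=1/2$ (Barczy and Pap, 2010; Li, 2018). Its terminal law is the same point mass for every $\alpha>0$. Finally, our argument for the ODE on fractals adapts the bounded distortion method of Bowen and Ruelle (1975).

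## 3 Analysis

We first explain the mechanism on two toy examples with $r\equiv k$. This section is motivation only. Throughout the paper,

$$a=\frac{k(1+\lambda)}2,\qquad k_c=\frac1{1+\lambda},\qquad \varepsilon=1-\frac{k}{k_c}=1-2a .$$

### 3.1 Toy Distributions

**A Single Point.** If $\mu=\delta_0$, the drift in (1) is $-aX_u$, so an initial displacement shrinks like $\tau^a$. The width of $p_\tau$ shrinks like $\tau^{1/2}$. When $a<1/2$, the sample still converges but falls ever further behind the noise level.

**A Single Edge.** Take Lebesgue measure on $[0,\infty)$ as data. Let $w=-X/\sqrt\tau$ be the distance outside the support in units of noise. With $\varphi$ and $\bar\Phi$ the Gaussian density and tail,

$$dw=\big(w/2-a\psi(w)\big)du-\sqrt\lambda\,dB,\qquad \psi=\varphi/\bar\Phi .$$

For large $w$ the drift is about $(\varepsilon w-2a/w)/2$. For small $\varepsilon>0$, it becomes positive beyond $w\approx\varepsilon^{-1/2}$. A trajectory that escapes past this barrier never enters the support, yet converges to it. It must end at the edge.

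### 3.2 Interpreting the Parameters

The outcome is a race between $\tau^a$ and $\tau^{1/2}$. The parameter $\sigma$ only sets when rescaling begins, so it does not affect the threshold. Stochasticity helps because its accompanying drift raises $a$.

## 4 Formulation

### 4.1 Preliminaries

Let $\mu$ have compact support $K\subset\mathbb R^d$, and fix $k,\sigma>0$ and $\lambda\in[0,1]$. Sampling starts at a finite noise level, which we set to $1$ by rescaling space, and $X_0\sim\mathcal N(0,I)$. Almost surely $X_u$ converges to a point $X_\infty\in K$ (Lemma 3). We write $\nu$ for its law.

Equivalent initial laws give equivalent outputs, so Theorems 1 and 2 hold for any positive initial density. All proofs also cover $r\equiv k$.

We call $\mu$ **thick** if, for some $c,\beta>0$, balls satisfy $\mu(\mathsf B(y,t))\ge ct^\beta$ for all $y\in K$ and $0<t\le1$. We call it **$s$-regular** if $ct^s\le\mu(\mathsf B(y,t))\le Ct^s$ in the same range. Uniform laws on convex bodies and checkerboards are $d$-regular. The Cantor distribution is $(\log2/\log3)$-regular.

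A unit vector $n$ is an **outward normal** at $z\in K$ if $\operatorname{dist}(z+tn,K)/t\to1$ as $t\downarrow0$. The **rim** $\mathcal R$ is the set of points of $K$ that have an outward normal. It always has zero volume, and it is countable when $d=1$ (Lemma 1).

A point $z\in K$ is a **corner** if there are a unit vector $n$ and $\kappa\in(0,1]$ such that $\langle y-z,n\rangle\le-\kappa|y-z|$ for all $y\in K$. Vertices of convex polytopes are corners.

### 4.2 The Condensation Threshold

> **Theorem 1 (Sharp threshold).**
>
> (a) If $\mu$ has a bounded density and $k\ge k_c$, then $\nu\ll\mu$. If in addition $\lambda>0$, then $\mu\ll\nu$.
>
> (b) If $\mu$ is thick and $k<k_c$, then $\nu(\mathcal R)>0$, and every corner of $K$ is an atom of $\nu$.
>
> Hence, for every thick bounded density, the output has a density if and only if $k(1+\lambda)\ge1$.

Part (a) needs no smoothness and includes the critical point. Its proof adds a multiple of the flow's volume expansion to $\log p_\tau(X_u)$. The resulting process has a drift with the sign of $r(1+\lambda)-1$.

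For part (b), we show that lagging trajectories straighten out and reach $K$ along a normal, at distance of order $\tau^a$.

### 4.3 Total Condensation

When the support has holes at every scale, a trajectory has infinitely many chances to fall behind.

**Theorem 2 (Fractal data).** *Let $\mu$ be $s$-regular with $0<s<d$.*

*(a) If $k<k_c$, then $\nu(\mathcal R)=1$. In particular, $\nu$ is purely atomic if $d=1$, and $\nu\perp\mu$ if $s>d-1$.*

*(b) If $k_c<k<1$, put $b=(2a-1)/\lambda\in(0,1)$. Then $\nu$ vanishes on every set of Hausdorff dimension less than $bs$. In particular, it has no atoms.*

## 5 Applications

### 5.1 Box-Constrained Data

Pixel intensities and actuator commands lie in intervals. For uniform data we can find the order of the condensed mass.

**Theorem 3 (Critical behavior).** *Let $\mu$ be uniform on an interval, and let $m$ be the mass that $\nu$ gives to its endpoints. Fix the interval, $\sigma$ and $\lambda$. As $\varepsilon\downarrow0$,*

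$$m\asymp\varepsilon^{(1+\lambda)/(2\lambda)}\quad\text{if }\lambda>0,\qquad\qquad m=\exp\Big(-\frac{1+o(1)}{2\varepsilon}\Big)\quad\text{if }\lambda=0 .$$

The onset is linear for DDPM, while for the ODE it is flatter than every power of $1-k$. No finite-order expansion around $k=1$ detects it.

On a $d$-dimensional cube the coordinates evolve independently, so the number of exactly saturated coordinates is $\operatorname{Binomial}(d,m)$. For any fixed $k<k_c$, the boundary probability $1-(1-m)^d$ tends to one as $d\to\infty$. For the ODE with $k=1-c/\log d$, it tends to one if $c>1/2$ and to zero if $0<c<1/2$.

### 5.2 Checkerboards and Convex Bodies

For DDPM with constant score scaling, the condensed mass has an exact formula.

**Theorem 4 (Exact mass).** *Let $\mu$ be uniform on $K$ and $d$-regular. If $\lambda=1$ and $r\equiv k<1/2$, the singular part of $\nu$ has mass*

$$\nu(\mathcal R)=1-\mathbb E\Big[\big(\operatorname{vol}(K)\,p_1(X_0)\big)^{1-2k}\Big].$$

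By comparison, true tempering leaves a uniform law unchanged.

### 5.3 Parameter Selection

To flatten a bounded density without creating a singular part, it suffices to take $1/k-1\le\lambda\le1$. For thick data, no smaller $\lambda$ works. At $k=0.93$ the cutoff is $\lambda\approx0.075$.

## 6 Discussion

We have shown that the output of TSR changes type at $k(1+\lambda)=1$. Below this value, raising the temperature can create duplicate samples and lower the dimension of the output.

The results describe the zero-noise limit with exact scores. A sampler stopped at $\tau>0$ has a density, and the future condensate is a layer at distance of order $\tau^a$ outside the support. For the ODE at $k=0.93$, this exceeds the noise scale only by a factor of order $\tau^{-0.035}$. We have run no experiments and do not claim that the effect is visible in trained image models. We leave open $\lambda>1$, unbounded densities above the threshold, and fractal data at $k=k_c<1$.

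## Impact Statement

This work is theoretical. It may help identify sampler settings that place generated values on the limits of their allowed range.

## A Proofs for Temporal Score Rescaling

Section A.1 states the lemmas and deduces Theorems 1–3. Section A.2 proves the lemmas.

**Notations.**

- $a_u=\frac{1+\lambda}2r(e^{-u})$ and $A_u=\int_0^ua_v\,dv$. The factor $r$ lies between $1$ and $k$, and $|a_u-a|+|\dot a_u|\le Ce^{-u}$. Hence $A_u=au+O(1)$.
- $\pi(dy)\propto e^{-|x-y|^2/2\tau}\mu(dy)$ is the posterior, with mean $D$ and covariance $\Sigma$. We set $g=x-D$, so the drift in (1) is $-a_ug$.
- $\ell=\log p_\tau$ and $V=-\tau\log\int e^{-|x-y|^2/2\tau}\mu(dy)$.
- $\rho=\operatorname{dist}(x,K)$ and $h=\rho/\sqrt\tau$.
- $q_u$ is the density of $X_u$, and $(\mathcal F_u)$ is the filtration of $X_0$ and $B$.
- $S_u=\int_0^u\tau\Delta\ell\,dv$ and $\mathcal E=\int_0^\infty\tau|\nabla\ell|^2dv$.
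- $N_u=\int_u^\infty\sqrt{\lambda\tau}\,dB$ and $\zeta_u=\sup_{v\ge u}e^{v/2}|N_v|/(1+v-u)$.

Functions without arguments are evaluated at the current time, along the trajectory when one is being followed. Constants $c,C$ may depend on $\mu,k,\sigma,\lambda$, but never on time.

The variable $\zeta_u$ is finite by the law of the iterated logarithm and is independent of $\mathcal F_u$. By Brownian scaling, its law does not depend on $u$. Fix $L_0$ with $\mathbb P(\zeta_u\le L_0)\ge1/2$.

Direct computation gives

$$\nabla V=g=-\tau\nabla\ell,\qquad \nabla D=\Sigma/\tau,\qquad -\Delta V=\tau\Delta\ell=\operatorname{tr}\Sigma/\tau-d, \tag{2}$$

$$2V=|g|^2+\operatorname{tr}\Sigma+2\tau\,\mathrm{KL}(\pi\|\mu),\qquad \partial_uV=-\tau\,\mathrm{KL}(\pi\|\mu). \tag{3}$$

In particular, $2V\ge\mathbb E_\pi|x-y|^2\ge\max(|g|^2,\rho^2)$. Since $K$ is compact, the drift has bounded spatial derivatives on bounded time intervals. Thus (1) is well posed, and the stochastic integrals below are martingales.

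### A.1 Proof of Theorems

**Lemma 1.** *The rim is covered by countably many Lipschitz graphs of dimension $d-1$. It is countable if $d=1$.*

**Lemma 2.** *We have $\sup_u\mathbb ES_u^+<\infty$. Consequently, $\mathbb E|S_u|\le C(1+u)$ and $\mathbb E\int_0^\infty e^{\theta u}\operatorname{tr}\Sigma\,du<\infty$ for every $\theta<1$.*

**Lemma 3.** *Almost surely $X_u\to X_\infty\in K$. If $0<\theta<1$ and $\theta\le2a$, then $\mathbb EV+\mathbb E|X_u-X_\infty|^2\le C_\theta e^{-\theta u}$.*

**Lemma 4.** *(i) If $\mu$ is thick, then $2V\le(\rho+\tau)^2+C\tau(1+u)$. Hence $|g|\le\sqrt{2V}\le\rho+C(1+u)\sqrt\tau$.*

*(ii) If $\mu$ is $s$-regular, then $|g|\le\rho+C\sqrt\tau$ and $|\nabla\operatorname{tr}\Sigma|\le C(1+h)^3\sqrt\tau$.*

**Lemma 5.** *Let $\mu$ be thick and $a<1/2$. Then $\Lambda=\lim_ue^{A_u}\rho(X_u)$ exists and is finite almost surely, and $\mathbb P(\Lambda>0)>0$.*

*If $\mu$ is $s$-regular, there is $H$ such that, for every $u$, $\mathbb P(\Lambda>0\mid\mathcal F_u)\ge1/2$ on $\{h_u\ge H\}$. If also $\lambda=0$, every trajectory that reaches $h\ge H$ has $\Lambda>0$ and $h_u\to\infty$.*

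**Lemma 6.** *Let $\mu$ be thick and $a<1/2$. Almost surely on $\{\Lambda>0\}$, we have $e^{A_u}(X_u-X_\infty)\to\Lambda n$ for an outward normal $n$ at $X_\infty$.*

**Lemma 7.** *Let $\lambda>0$, and let $P$ be the path law of the exact sampler, with $r\equiv1$ and $X_0\sim p_1$. Restricted to $\{\mathcal E<\infty\}$, the path law of (1) and $P$ are equivalent.*

**Proof of Theorem 1(a).** Since $k\ge k_c$, we have $a_u\ge1/2$ for all $u$. Put

$$G_u=\ell_u+\tfrac{1-\lambda}2S_u,\qquad M_u=\int_0^u\sqrt{\lambda\tau}\,\nabla\ell\cdot dB .$$

The heat equation gives $\partial_u\ell=-\frac\tau2(\Delta\ell+|\nabla\ell|^2)$. In Itô's formula for $G$ the Laplacian terms cancel, leaving

$$dG_u=\big(a_u-\tfrac12\big)\tau|\nabla\ell|^2du+dM_u. \tag{4}$$

*Stochastic samplers.* Let $\lambda>0$. By (4), $M_u\le G_u-G_0$. The data density is bounded, so $\ell\le C$. Since $\lambda\le1$ and $G_0$ is integrable, Lemma 2 gives $\sup_u\mathbb EM_u^+<\infty$.

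Therefore $M$ converges almost surely, and its total quadratic variation $\lambda\mathcal E$ is finite. The case $k=1$ shows that $\mathcal E<\infty$ also holds $P$-almost surely, because the two initial laws are equivalent. By Lemma 7 the path laws are equivalent. So are their terminal laws, $\nu$ and $\mu$.

*The ODE.* Let $\lambda=0$. Then $G$ is nondecreasing, so $S_u\ge2(\ell_0-\ell_u)$. The Jacobian determinant $J_u$ of the flow satisfies

$$\log J_u=\int_0^ua_v\,dS_v=a_uS_u-\int_0^u\dot a_vS_v\,dv .$$

The last integral converges absolutely almost surely, by Lemma 2. Hence there are finite random variables $\Gamma',\Gamma$ such that, for all $u$,

$$q_u(X_u)=q_0(X_0)/J_u\le\Gamma'p_\tau(X_u)^{2a_u}\le\Gamma p_\tau(X_u).$$

The last step uses $2a_u\ge1$ and $p_\tau\le C$. For bounded continuous $f\ge0$, it follows that $\mathbb E[f(X_u);\Gamma\le j]\le j\int fp_\tau$. Letting $u\to\infty$ shows that the law of $X_\infty$ restricted to $\{\Gamma\le j\}$ is at most $j\mu$. Now let $j\to\infty$. ∎

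**Proof of Theorem 1(b).** Lemmas 5 and 6 give $\nu(\mathcal R)>0$.

Let $z$ be a corner with parameters $n,\kappa$, and set $\xi_u=e^{A_u}(X_u-z)$. Then

$$d\xi_u=a_ue^{A_u}(D-z)\,du+e^{A_u}\sqrt{\lambda\tau}\,dB_u .$$

Since $a<1/2$, the martingale part is bounded in $L^2$. Choose $L_1$ so that its norm stays below $L_1$ with positive probability. Intersect this event with the independent event $|\xi_0-Ln|\le1$, where $L$ is large.

As long as $|\xi_u-Ln|\le\kappa L$, we have $\langle y-z,X_u-z\rangle\le0$ for all $y\in K$. Then $\rho=|X_u-z|\le2L$ and $|X_u-y|^2\ge\rho^2+|y-z|^2$. By Lemma 4(i),

$$|D-z|^2\le\mathbb E_\pi|y-z|^2\le2V-\rho^2\le C\tau(L+u).$$

Integrating gives $|\xi_u-Ln|\le1+L_1+C\sqrt L$, which is less than $\kappa L$ for large $L$. Thus the condition never fails. So $\xi$ is bounded and $X_\infty=z$ on an event of positive probability. ∎

**Proof of Theorem 2(a).** By Lemma 6, it suffices to show that $\Lambda>0$ almost surely. The stated consequences then follow from Lemma 1, since $\mu$ vanishes on sets of dimension less than $s$.

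Take $H$ from Lemma 5. There is $L$ such that every ball of radius $L\sqrt\tau$ contains a point with $h\ge H+1$. Indeed, if a ball with large $L$ has no such point, its double contains $cL^d$ disjoint balls of radius $\sqrt\tau$ centered on $K$. Regularity then gives $cL^d\le CL^s$, which fails for large $L$.

*Stochastic samplers.* Suppose $h_u<H$. For $t\in[0,1]$, the process $e^{u/2}(X_{u+t}-X_u)$ has diffusion coefficient $\sqrt{\lambda e^{-t}}$. By Lemma 4(ii), its drift is bounded on $\mathsf B(0,L+2)$, uniformly in $u$ and $X_u$.

Without drift, the process has probability at least $c$ of staying in this ball and ending in any prescribed unit ball centered in $\mathsf B(0,L)$. Girsanov's theorem and Cauchy–Schwarz give the same statement with the drift, for a smaller $c$. Hence $\mathbb P(h_{u+1}\ge H\mid\mathcal F_u)\ge c$.

With Lemma 5, this gives $\mathbb P(\Lambda>0\mid\mathcal F_u)\ge c/2$, whatever the value of $h_u$. Lévy's zero–one law finishes this case.

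*The ODE.* Let $E$ be the set of initial points whose trajectories have $h<H$ forever. We must show that $\mathbb P(X_0\in E)=0$.

Fix $u$, and choose a maximal $e^{-u/2}$-separated subset $\{x_i\}$ of the image of $E$ at time $u$. The balls $\mathsf B_i=\mathsf B(x_i,(L+1)e^{-u/2})$ cover this image with bounded overlap.

Compare the trajectory $X$ through $x_i$ with a trajectory $X'$ through another point of $\mathsf B_i$. Since $\nabla D\succeq0$, the quantity $e^{A_v}|X_v-X_v'|$ is nondecreasing. Thus, for $v\le u$,

$$|X_v-X'_v|\le Ce^{-(1/2-a)(u-v)}e^{-v/2}.$$

So $h\le C$ on the segment between $X_v$ and $X'_v$. By (2) and Lemma 4(ii), the two log-Jacobians differ by at most $C\int_0^ue^{-(1/2-a)(u-v)}dv\le C$. Both initial points lie in a fixed bounded set. Therefore $q_u$ varies by at most a constant factor on $\mathsf B_i$.

Each $\mathsf B_i$ contains a ball of radius $e^{-u/2}$ on which $H\le h\le H+L+1$. Summing over $i$ gives

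$$\mathbb P(X_0\in E)\le C\,\mathbb P(H\le h_u\le H+L+1).$$

By Lemma 5, every trajectory either stays below $H$ or has $h_u\to\infty$. The right side therefore tends to zero by dominated convergence. ∎

**Proof of Theorem 2(b).** The density solves $\partial_uq=\mathcal L^*q$, where

$$\mathcal L^*q=\tfrac{\lambda\tau}2\Delta q-a_u\tau\nabla\cdot(q\nabla\ell).$$

Here $a_u\ge a=(1+\lambda b)/2$. Using $\tau\Delta\ell\ge-d$, we compute

$$\frac{(\mathcal L^*-\partial_u)p_\tau^b}{p_\tau^b}=-\Big(a_u-a+\frac{1-b}2\Big)\tau\Delta\ell-b(a_u-a)\tau|\nabla\ell|^2\le\Big(a_u-a+\frac{1-b}2\Big)d .$$

Also $q_0\le Cp_1^b$, since $b<1$. On finite time intervals the equation has linearly growing drift and a bounded zeroth-order coefficient, so the comparison principle for bounded solutions applies. Regularity gives $p_\tau\le C\tau^{(s-d)/2}$. Hence

$$q_u\le C\tau^{-(1-b)d/2}p_\tau^b\le C\tau^{(bs-d)/2}.$$

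Fix $\theta\in(0,1)$. By Lemma 3 with a larger exponent and Borel–Cantelli, $|X_j-X_\infty|\le e^{-\theta j/2}$ for all large integers $j$. Let $E_i$ be the event that this holds for all $j\ge i$. For $t=e^{-\theta j/2}$ with $j\ge i$,

$$\mathbb P\big(X_\infty\in\mathsf B(x,t),\,E_i\big)\le\mathbb P\big(X_j\in\mathsf B(x,2t)\big)\le Ct^{\,d-(d-bs)/\theta}.$$

Apply the mass distribution principle, then let $i\to\infty$ and $\theta\uparrow1$. ∎

**Proof of Theorem 3.** Let $K=[z,z+R]$. By reflection it suffices to treat the left endpoint of an arbitrary interval. Constants in this proof are uniform in $\varepsilon\in(0,1/2]$.

Put $w_u=e^{u/2}(z-X_u)$ and $R_u=Re^{u/2}$. Then $w_0\sim\mathcal N(z,1)$ and

$$dw=\big(w/2-a_u\psi_u(w)\big)du-\sqrt\lambda\,dB,$$

where $\psi_u(w)$ is the mean of a standard Gaussian conditioned on $[w,w+R_u]$.

*Identifying the limit.* If $w_u\ge0$ eventually, then $X_\infty=z$. Suppose instead that $w_u\le-H'$ at a time when $R_u\ge H'$. To converge to $z$, the path must cross the interval $z+e^{-u/2}[H'/2,H']\subset K$.

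By Lemma 4(ii), its displacement during any later time interval spent in $K$ is at most $C(1+\zeta_u)e^{-u/2}$. So for a large constant $H'$, the event $\zeta_u\le L_0$ forces $X_\infty>z$. This is deterministic when $\lambda=0$. In general, Lévy's zero–one law gives $X_\infty>z$ almost surely on $\{w_u\to-\infty\}$.

*Stochastic samplers.* Define

$$f(w)=\int_{-\infty}^we^{-t^2/2\lambda}\,\bar\Phi(t)^{-2a/\lambda}dt,$$

which solves $\frac\lambda2f''+(w/2-a\psi)f'=0$. Gaussian tail bounds give $f'(w)\asymp e^{-w^2/2\lambda}$ for $w\le0$, and

$$f'(w)\asymp(1+w)^{(1-\varepsilon)/\lambda}e^{-\varepsilon w^2/2\lambda}\qquad(w\ge0).$$

Hence $f(\infty)\asymp\varepsilon^{-(1+\lambda)/(2\lambda)}$ and $(1+|w|)f'\le C(1+f)$.

The drift of $f(w_u)$ is $(a\psi-a_u\psi_u)f'$. We claim that

$$|a\psi-a_u\psi_u|\,f'\le Ce^{-u}(1+f). \tag{5}$$

Both $|\psi|$ and $|\psi_u|$ are at most $C(1+|w|)$. For $w<-R_u/2$, the Gaussian decay of $f'$ proves (5). For $w\ge-R_u/2$, write

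$$\psi(w)=(1-\omega)\psi_u(w)+\omega\psi(w+R_u),\qquad \omega=\frac{\bar\Phi(w+R_u)}{\bar\Phi(w)}\le2e^{-R_u^2/8}.$$

Then $|\psi-\psi_u|\le Ce^{-u}(1+|w|)$, and (5) follows.

By (5) and Grönwall's inequality, $1+\mathbb E[f(w_u)\mid w_0]\asymp1+f(w_0)$, uniformly in $u$. For fixed $\varepsilon$, the function $f$ is bounded, so (5) makes the martingale part of $f(w_u)$ bounded. Thus $f(w_u)$ converges and $\int_0^\infty f'(w_u)^2du<\infty$. This forces $w_u\to\pm\infty$. Letting $u\to\infty$ gives

$$1+f(\infty)\,\mathbb P(X_\infty=z\mid w_0)\asymp1+f(w_0).$$

Since $f(w)\le C(1+|w|)^{1+1/\lambda}$, averaging gives $f(\infty)\nu(\{z\})\le C$. For the lower bound, restrict to $w_0\ge w_*$, where $w_*$ is a large constant. For small $\varepsilon$ the left side of the last display is then at least $2$. Hence $f(\infty)\nu(\{z\})\ge\mathbb P(w_0\ge w_*)$.

*The ODE.* Now $k=1-\varepsilon$, and

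$$2\dot w=(1-r)w-r\big(\psi_u(w)-w\big),\qquad \varepsilon(1-Ce^{-u})\le1-r\le\varepsilon,\qquad r\le1 .$$

The quantity $\psi_u(w)-w$ is the mean of the density proportional to $e^{-wt-t^2/2}$ on $[0,R_u]$. It is positive and increases with $u$. As $w\to\infty$, it equals $(1+o(1))/w$, uniformly in $u$. Fix $\eta\in(0,1/2)$ and take $\varepsilon$ small.

Suppose $w_0=\sqrt{(1+\eta)/\varepsilon}$. While $w>0$ and $\varepsilon w^2\in[1+\eta/2,1+\eta]$, we have $\frac{d}{du}(\varepsilon w^2)\ge-C\varepsilon e^{-u}$. The trajectory therefore cannot cross this band downward, and $X_\infty=z$.

Suppose $w_0=\sqrt{(1-\eta)/\varepsilon}$. On $[0,w_0]$ we have $2\dot w\le\varepsilon w-k(\psi_u-w)$. On $[-H',0]$ we have $2\dot w\le-k(\psi_0-w)$. Both bounds are negative, uniformly in time and in $w$. So $w_u\le-H'$ eventually, and $X_\infty>z$.

The flow preserves order. Hence $\nu(\{z\})$ lies between the two Gaussian tails $\mathbb P\big(w_0\ge\sqrt{(1\pm\eta)/\varepsilon}\big)$. Since $\eta$ is arbitrary, the claim follows. ∎

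### A.2 Proof of Lemmas

**Proof of Lemma 1.** Let $n$ be an outward normal at $z$. If $y\in K\setminus\{z\}$ satisfies $\langle y-z,n\rangle\ge0.4|y-z|$, then $t=|y-z|/0.4$ gives $|z+tn-y|^2\le0.84t^2$. This is impossible for $y$ close to $z$.

Choose $e$ within $0.1$ of $n$ from a fixed finite net of the sphere. Then, for some integer $j$, we have $\langle y-z,e\rangle\le|y-z|/2$ for all $y\in K\cap\mathsf B(z,1/j)$.

Two rim points with the same $(e,j)$ and at distance below $1/j$ satisfy $|\langle z-z',e\rangle|\le|z-z'|/2$. Each class is therefore locally contained in a Lipschitz graph over $e^\perp$. When $d=1$, the inequality forces $z=z'$. ∎

**Proof of Lemma 2.** Variation of constants gives

$$X_u=e^{-A_u}X_0+\int_0^ue^{A_v-A_u}\big(a_vD\,dv+\sqrt{\lambda\tau}\,dB_v\big).$$

Since $D$ is bounded, $\sup_u\mathbb E|X_u|^2<\infty$.

For a fixed Brownian path, $X_0\mapsto X_u$ is a diffeomorphism with Jacobian $J_u=\exp\int_0^ua_v\,dS_v$. By change of variables, $Z=J_u\,q_0(X_u)/q_0(X_0)$ has mean one. As $(\log J_u)^+\le Z+|X_u|^2/2$, we obtain $\sup_u\mathbb E(\log J_u)^+<\infty$.

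By (2), $\log J_u\ge-Cu$, so $\mathbb E|\log J_u|\le C(1+u)$. The first claim now follows from

$$S_u=\frac{\log J_u}{a_u}+\int_0^u\frac{\dot a_v}{a_v^2}\log J_v\,dv .$$

The other claims follow from $\int_0^ue^v\operatorname{tr}\Sigma\,dv=S_u+ud\ge0$, summing over unit time intervals for the last one. ∎

**Proof of Lemma 3.** Put $\Theta_u=\theta A_u/a$ and $W_u=e^{\Theta_u}V$. We have $\dot\Theta\le2a_u$ always, and $\dot\Theta\le1$ for large $u$. By (2) and (3), the drift of $V$ is

$$-\tau\,\mathrm{KL}(\pi\|\mu)-a_u|g|^2+\tfrac\lambda2(\tau d-\operatorname{tr}\Sigma).$$

Using (3) to expand $\dot\Theta V$, we obtain for large $u$

$$dW\le\tfrac12e^{\Theta}(\operatorname{tr}\Sigma+\tau d)\,du+e^\Theta\sqrt{\lambda\tau}\,g\cdot dB. \tag{6}$$

Lemma 2 gives $\sup_u\mathbb EW_u<\infty$, so $\mathbb EV\le C_\theta e^{-\theta u}$.

Since $|g|^2\le2V$, the drift in (1) is absolutely integrable almost surely, and its tail has $L^2$ norm at most $C_\theta e^{-\theta u/2}$. The noise converges and has tail $N_u$, with $\mathbb E|N_u|^2=\lambda\tau d$. This proves convergence at the stated rate. Finally, $\rho^2\le2V$ gives $X_\infty\in K$. ∎

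**Proof of Lemma 4.** (i) Restrict the integral defining $V$ to a ball of radius $\tau$ around a nearest point of $K$. This ball has mass at least $c\tau^\beta$.

(ii) Using radius $\sqrt\tau$ instead, the same integral is at least $c\tau^{s/2}e^{-(h+1)^2/2}$. The upper bound $\mu(\mathsf B(x,t))\le Ct^s$ extends to all centers and radii. So, for $j\ge2$,

$$\pi\Big(j\le\frac{|x-y|-\rho}{\sqrt\tau}<j+1\Big)\le C(h+j+1)^se^{-(j-1)h-(j^2-1)/2}\le Ce^{-j}.$$

Hence $(\mathbb E_\pi|x-y|^3)^{1/3}\le\rho+C\sqrt\tau$. This bounds both $g$ and $\nabla\operatorname{tr}\Sigma=\tau^{-1}\mathbb E_\pi[|y-D|^2(y-D)]$. ∎

**Proof of Lemma 5.** The process $Y=X+N$ is differentiable, with $\dot Y_v=-a_vg(X_v)$. Put $\delta_v=\rho(Y_v)$. Lemma 4 gives, for $v\ge u$,

$$|\dot Y_v|\le a_v\delta_v+C(1+\zeta_u)(1+v-u)e^{-v/2}. \tag{7}$$

This holds with $u=0$ for thick data, and with every $u$ for regular data. Since $\rho$ is $1$-Lipschitz, for almost every $v\ge u$,

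$$\frac d{dv}\big(e^{A_v}\delta_v\big)\ge-C(1+\zeta_u)(1+v-u)e^{A_v-v/2}. \tag{8}$$

The right side is integrable because $a<1/2$. So $e^{A_v}\delta_v$ has a limit in $[0,\infty]$. Since $e^{A_v}N_v\to0$, this limit is $\Lambda$. It is finite almost surely by Fatou's lemma and Lemma 3 with $\theta=2a$.

Integrating (8) yields

$$\Lambda\ge e^{A_u-u/2}\big(h_u-C(1+\zeta_u)\big).$$

Take $H>C(1+L_0)$. For thick data, the independent events $h_0\ge H$ and $\zeta_0\le L_0$ both have positive probability. For regular data, the same inequality applies at every $u$. When $\lambda=0$, we have $\zeta_u=0$ and the inequality holds on every trajectory. Finally, $\Lambda>0$ implies $h_u\to\infty$ because $a<1/2$. ∎

**Proof of Lemma 6.** Fix $0<\gamma<1/2-a$, and keep $Y$ and $\delta$ from the preceding proof. Implied constants here may be random. We first show that, on $\{\Lambda>0\}$,

$$e^{A_u}\delta_u=\Lambda+O(e^{-\gamma u}). \tag{9}$$

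The upper bound follows by integrating (8) over $[u,\infty)$, in its version with $\zeta_0$.

For the lower bound, take $\theta=2a$ in (6), so that $W=e^{2A}V$. Lemma 4(i) gives $\sqrt{2W_u}=e^{A_u}\delta_u+O(e^{-\gamma u})$. In particular $W_u\to\Lambda^2/2$.

Both terms on the right of (6) have convergent integrals even after multiplication by $e^{\gamma u}$. For the drift, this is Lemma 2. For the martingale, Lemma 3 bounds the expected quadratic variation by $C\int_0^\infty e^{(2\gamma+2a-1)u}du<\infty$. By integration by parts, the tails of the original integrals are $O(e^{-\gamma u})$. Thus $W_u\ge\Lambda^2/2-O(e^{-\gamma u})$, which proves (9).

Let $Z_u=Y_u-X_\infty$, and let $T_u=\int_u^\infty|\dot Z|\,dv$ be the remaining path length. By (7) and (9),

$$\delta_u\le|Z_u|\le T_u\le e^{-A_u}\big(\Lambda+O(e^{-\gamma u})\big).$$

By (9), all three quantities therefore equal $e^{-A_u}(\Lambda+O(e^{-\gamma u}))$.

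The component $\dot Z^\perp$ orthogonal to $Z$ satisfies $|\dot Z^\perp|^2\le2|\dot Z|\big(|\dot Z|+\frac d{du}|Z|\big)$. By Cauchy–Schwarz, for large $j$,

$$\int_j^{j+1}\frac{|\dot Z^\perp|}{|Z|}\,du\le\frac{\sqrt{2T_j(T_j-|Z_j|)}}{\min_{[j,j+1]}|Z|}=O(e^{-\gamma j/2}).$$

These bounds are summable, so $Z_u/|Z_u|$ converges to a unit vector $n$. With $t=\Lambda e^{-A_u}$, we get $X_u=X_\infty+tn+o(t)$ and $\rho(X_\infty+tn)=\delta_u+o(t)=t+o(t)$. Hence $n$ is an outward normal. ∎

**Proof of Lemma 7.** The initial laws are equivalent. The squared difference of the drifts, divided by $\lambda\tau$, is at most $C\tau|\nabla\ell|^2$.

Stop each process when $\int_0^u\tau|\nabla\ell|^2dv$ first reaches $j$. Novikov's condition holds up to this possibly infinite time. By Girsanov's theorem and uniqueness for (1), the stopped path laws are equivalent. The full laws are therefore equivalent on $\{\mathcal E<j\}$, where stopping never occurs. Take the union over $j$. ∎

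## B Constant Score Scaling

**Proof of Theorem 4.** Identity (4) holds for every $k$. With $\lambda=1$ and $r\equiv k$, it reads $d\ell=-\frac\varepsilon2\,d\langle M\rangle+dM$, where $\varepsilon=1-2k$. Therefore

$$F_u=\big(\operatorname{vol}(K)\,p_\tau(X_u)\big)^{\varepsilon}=F_0\exp\big(\varepsilon M_u-\tfrac{\varepsilon^2}2\langle M\rangle_u\big)$$

is a local martingale with values in $(0,1]$. It is thus a convergent martingale. We identify its limit.

On $\{\mathcal E=\infty\}$, we have $M_u/\langle M\rangle_u\to0$, so $F_\infty=0$. Regularity gives $p_\tau\ge ce^{-(h+1)^2/2}$, and hence $h_u\to\infty$. Lemma 5 and Lévy's zero–one law give $\Lambda>0$. By Lemma 6, $X_\infty\in\mathcal R$.

Under the exact law $P$, the variable $\operatorname{vol}(K)p_\tau(X_u)$ is at most one and has mean $\operatorname{vol}(K)\|p_\tau\|_2^2\to1$. It therefore tends to one in probability. By Lemma 7, $F_\infty=1$ on $\{\mathcal E<\infty\}$, and the law of $X_\infty$ restricted to this event is absolutely continuous.

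The singular part of $\nu$ thus has mass $\nu(\mathcal R)=\mathbb P(\mathcal E=\infty)=1-\mathbb EF_\infty=1-\mathbb EF_0$. ∎
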